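# On the Accuracy of Uniform Polyhedral Approximations Beyond Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lower bounds that the polyhedral hierarchy of de Klerk and Pasechnik gives for completely positive formulations of quadratic programs. Over the unit simplex, the relative error at level $r$ is at most $1/(r+1)$, and Yıldırım asked whether other classes of problems admit similar bounds. For Burer's formulation of feasible, bounded mixed binary quadratic programs, we show that the worst-case rate is exactly $r^{-1/2}$. This slower rate already occurs for the maximum cut problem on a triangle. For two classes, formulated with all valid linear equations, we determine the worst-case relative error up to absolute constants. Write $k=r+2$. Over a product of $m\ge2$ simplices, the error is of order $m/\sqrt k$ for $k\ge m^2$. For box-constrained or binary problems in $n\ge3$ variables, it is of order $\sqrt n$ for $k\le\sqrt n$, of order $n/k$ for $\sqrt n\le k\le n$, and of order $\sqrt{n/k}$ for $k\ge n$. We also find the exact coefficient of $r^{-1/2}$ for every maximum cut instance.

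**Key words:** Copositive cone, completely positive cone, box-constrained quadratic optimization, maximum cut, error bounds.

**AMS Subject Classifications:** 90C20, 90C05, 90C25, 90C27.

## 1 Introduction

This paper concerns polyhedral relaxations of the completely positive cone $\mathcal C^*:=\operatorname{cone}\{vv^T:v\in\mathbb R^d_+\}$, which is dual to the copositive cone in the space $\mathcal S$ of symmetric $d\times d$ matrices. Many nonconvex quadratic programs can be written as

$$\mu^*=\min\{\langle Q,X\rangle: X\in\mathcal L\cap\mathcal C^*\},\tag{1}$$

where $\mathcal L\subseteq\mathcal S$ is an affine subspace [5].

Throughout, $r\ge0$ is an integer, $k:=r+2$, $e$ is the all-ones vector, and $\Delta_d$ is the unit simplex in $\mathbb R^d$. Consider the cones

$$\begin{aligned}(\mathcal I^r)^*&:=\operatorname{cone}\{zz^T-\operatorname{Diag}(z):z\in\mathbb N^d,\ e^Tz=k\},\\(\mathcal O^r)^*&:=\operatorname{cone}\{zz^T:z\in\mathbb N^d,\ 2\le e^Tz\le k\}.\end{aligned}\tag{2}$$

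The first family, due to de Klerk and Pasechnik [9], approximates $\mathcal C^*$ from the outside. The second, due to Yıldırım [18], approximates it from the inside. Substituting them for $\mathcal C^*$ in (1) gives linear programs whose respective values $\mu_l^r$ and $\mu_u^r$ satisfy

$$\mu_l^0\le\mu_l^1\le\dots\le\mu^*\le\dots\le\mu_u^1\le\mu_u^0.\tag{3}$$

Let $\bar\mu$ be the maximum value of the underlying quadratic program. We call $(\mu^*-\mu_l^r)/(\bar\mu-\mu^*)$ the *relative error*. For standard quadratic optimization, where the feasible set is $\Delta_d$, Bomze and de Klerk [3] bounded it by $1/(r+1)$. Yıldırım [18, Theorem 4.1] strengthened this to the tight estimate

$$\mu_u^r-\mu_l^r\le\frac{\bar\mu-\mu^*}{r+1}.\tag{4}$$

Later work on the simplex treats finite convergence [16], polynomials of higher degree [17], and faster convergence of the upper bounds [8].

Estimate (4) extends to any polytope if one introduces a variable for each vertex, but an $n$-dimensional box then needs $2^n$ variables. After making this observation, Yıldırım [18, Section 4.3] asked whether other classes of completely positive programs have similar error bounds. He later analyzed inner approximations of $\mathcal C^*$ for mixed binary quadratic programs [19]. To our knowledge, the rate of the lower bounds $\mu_l^r$ for these programs has not been determined.

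We show that it is $r^{-1/2}$ in the worst case. Adding a single linear equation to a standard quadratic program can already produce this rate, so (4) has no analogue of order $1/r$ even there.

Our main result concerns quadratic optimization over an $n$-dimensional box or over its vertices, where $n\ge3$. We use Burer's formulation, strengthened by all valid linear equations. At every level, the worst-case relative error is within absolute constant factors of

$$\rho(n,k):=\begin{cases}\sqrt n&\text{if }k\le\sqrt n,\\ n/k&\text{if }\sqrt n\le k\le n,\\ \sqrt{n/k}&\text{if }k\ge n.\end{cases}\tag{5}$$

Thus the first $\sqrt n$ levels improve the worst case by at most a constant factor. Decay of order $1/r$ occurs only while the error is still at least a constant fraction of the objective's range.

The proofs read $(\mathcal I^r)^*$ as a cone of pair distributions of $k$ exchangeable random variables, a classical viewpoint [10]. The equations in (1) restrict only second moments. They therefore permit fluctuations of order $k^{-1/2}$ around the feasible set, and the relaxation can choose among optimal solutions according to the fluctuation.

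Section 2 proves the general $O(r^{-1/2})$ bound. Section 3 treats products of simplices. Section 4 establishes (5), compares it with earlier results, and analyzes the maximum cut problem. Section 5 contains concluding remarks.

## 2 A General Error Bound

Consider the mixed binary quadratic program

$$\begin{array}{lll}\text{(MBQP)}&\min&y^TQy\\&\text{s.t.}&y\in\mathbb R^d_+,\quad y_0=1,\quad My=0,\\&&y_j\in\{0,1\}\ \ (j\in B),\qquad y_iy_j=0\ \ (\{i,j\}\in D).\end{array}$$

The coordinate $y_0$ carries the linear terms and the right-hand sides, $0\notin B$, and $D$ consists of pairs of distinct indices. We call an instance *bounded* if the polyhedron defined by the first row of constraints is bounded and satisfies $y_j\le1$ for $j\in B$. For feasible, bounded instances, Burer [5] proved that the optimal value is given by (1) with the equations

$$X_{00}=1,\quad MXe_0=0,\quad\operatorname{diag}(MXM^T)=0,\quad X_{jj}=X_{0j}\ (j\in B),\quad X_{ij}=0\ (\{i,j\}\in D).\tag{6}$$

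If $M\ne0$, this formulation has no strictly feasible solution, so the convergence result [18, Theorem 3.1] does not apply. We use Hoffman's bound [11] instead: the distance from a point to the solution set of a consistent linear system is at most a constant times its total violation.

**Theorem 2.1** *For every feasible, bounded instance of (MBQP), there are $C$ and $r_0$ such that formulation (6) satisfies $\mu^*-\mu_l^r\le C/\sqrt{r+2}$ for all $r\ge r_0$.*

**Proof.** All implied constants depend only on the instance. By (2), a feasible matrix at level $r$ has the form

$$X=\beta\,\mathbb E[vv^T-\operatorname{Diag}(v)/k],$$

where $\beta>0$ and $v$ is a random point of $\Delta_d$. Let $P:=\{u\in\Delta_d:Mu=0\}$. Boundedness and compactness give $c>0$ such that $u_0\ge c$ on $P$. Moreover, $u_j\le u_0$ on $P$ for $j\in B$.

Since $\operatorname{trace}(MXM^T)=0$, we have $\mathbb E\|Mv\|^2=O(1/k)$. By Hoffman's bound, the projection $\bar v$ of $v$ onto $P$ satisfies

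$$\mathbb E\|v-\bar v\|=O(k^{-1/2}).\tag{7}$$

Hence $1/\beta=\mathbb E[v_0^2-v_0/k]\ge c^2-O(k^{-1/2})$, and $\beta=O(1)$ for large $k$.

For $j\in B$, the equation $X_{jj}=X_{0j}$ gives $\mathbb E[v_j(v_0-v_j)]\le0$. By (7), $\mathbb E[\bar v_j(\bar v_0-\bar v_j)]=O(k^{-1/2})$. Both factors are nonnegative and the larger is at least $c/2$, so the smaller has expectation $O(k^{-1/2})$. For $\{i,j\}\in D$, we have $v_iv_j=0$ almost surely. Therefore the residual

$$\operatorname{res}(v):=\|Mv\|+\sum_{j\in B}\min\{v_j,|v_0-v_j|\}+\sum_{\{i,j\}\in D}\min\{v_i,v_j\}$$

has expectation $O(k^{-1/2})$.

Let $F$ be the zero set of this residual in $\Delta_d$. The residual is the minimum of the violations of finitely many linear systems over $\Delta_d$. Hoffman's bound applies to the consistent systems, and the violations of the others are bounded away from zero. Thus $\operatorname{dist}(v,F)=O(\operatorname{res}(v))$.

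For $u\in F$, the point $u/u_0$ is feasible for (MBQP), so $u^TQu-\mu^*u_0^2\ge0$. This form is Lipschitz continuous on $\Delta_d$. Consequently,

$$\langle Q,X\rangle-\mu^*=\langle Q-\mu^*e_0e_0^T,X\rangle\ge-O(k^{-1/2}).\qquad\square$$

The exponent $1/2$ cannot be improved, as Theorems 4.1 and 4.3 will show.

## 3 Products of Simplices

Let $\mathcal P:=\Delta_{d_1}\times\dots\times\Delta_{d_m}\subseteq\mathbb R^d$, and consider minimizing $f(x)=x^TQx$ over $\mathcal P$ (see [4]). Denote the blocks of vectors and matrices by $x^i$ and $X^{ij}$. Let $L$ be the subspace of vectors whose $m$ block sums are equal. We take

$$\mathcal L:=\{X\in\mathcal S:\text{all columns of }X\text{ lie in }L,\ e^TXe=m^2\}.\tag{8}$$

By symmetry, every block of a matrix in $\mathcal L$ sums to one.

If $X=\sum_lv_lv_l^T\in\mathcal L$ with $v_l\ge0$, then each $v_l$ lies in $L$ and is a multiple of a point of $\mathcal P$. Hence (1) is an exact formulation. For $m=1$, it is the one used in (4).

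A quadratic form that vanishes on $\mathcal P$ vanishes on $L$. It follows that $\mathcal L$ is the affine hull of $\{xx^T:x\in\mathcal P\}$. Thus (8) includes every valid linear equation, and $\mu_l^r$ depends only on the values of $f$ on $\mathcal P$.

Put $p:=k/m$ and $\lambda:=k(k-1)/m^2$. We call a random vector $N\in\mathbb N^m$ with $e^TN=k$ *admissible* if

$$\mathbb E[NN^T-\operatorname{Diag}(N)]=\lambda ee^T.\tag{9}$$

Multiplying by $e$ shows that (9) is equivalent to

$$\mathbb EN=pe,\qquad\operatorname{Cov}(N)=p\,(I-ee^T/m).\tag{10}$$

For example, the vector of counts of $k$ pairwise independent, uniformly distributed block indices is admissible.

**Lemma 3.1**

(a) *Every $X\in\mathcal L\cap(\mathcal I^r)^*$ equals $\lambda^{-1}\mathbb E[zz^T-\operatorname{Diag}(z)]$ for a random $z\in\mathbb N^d$ whose vector of block sums is admissible.*

(b) *Let $N$ be admissible, and let $x$ be a random point of $\mathcal P$ such that $\mathbb E[x\mid N]$ is a constant $\bar x$. Then the matrix with blocks*

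$$X^{ij}=\lambda^{-1}\mathbb E[N_i(N_j-\delta_{ij})\,x^i(x^j)^T]\tag{11}$$

*belongs to $\mathcal L\cap(\mathcal I^r)^*$.*

**Proof.** Each generator of $(\mathcal I^r)^*$ has entry sum $k(k-1)$, which determines the factor $\lambda^{-1}$ in (a). Summing over each block gives (9).

For (b), condition on $(N,x)$ and draw independent multinomial vectors $z^i$ with $N_i$ trials and probabilities $x^i$. Then (11) is $\lambda^{-1}\mathbb E[zz^T-\operatorname{Diag}(z)]$. By (9), $e^TX^{ij}=(\bar x^j)^T$ for all $i,j$, so $X\in\mathcal L$. $\square$

The next bound, like (4), does not depend on the dimensions of the simplices.

**Theorem 3.1** *Let $m\ge2$. With formulation (8), every instance satisfies*

$$\mu^*-\mu_l^r\le\frac{16m}{\sqrt{r+2}}(\bar\mu-\mu^*)\qquad\text{for }r+2\ge m^2.$$

*For each $m\ge2$, there is a single instance whose relative error is at least $m/(18\sqrt{r+2})$ for all such $r$. For $m=2$, it has six variables.*

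**Proof.** *Upper estimate.* Subtracting a constant, we may assume that $0\le f\le R$ on $\mathcal P$, where $\mu^*=0$ and $\bar\mu=R$. Fix $b\in\mathcal P$ and define a linear map $T$ by

$$(Tv)^i:=v^i+(e^Tv/m-e^Tv^i)\,b^i.$$

Since $T$ fixes $\mathcal P$ pointwise, we may use $\tilde Q:=T^TQT$ in place of $Q$.

Let $v\ge0$ satisfy $e^Tv=m$, and put $t:=\max_ie^Tv^i\ge1$. For $s\in[0,1]$, the point $b+s(Tv-b)/t$ lies in $\mathcal P$. The value of $f$ at this point is a quadratic in $s$. Extrapolating it from $s=0,\frac12,1$ to $s=t$ gives

$$-4t(t-1)R\le v^T\tilde Qv\le(2t-1)^2R.$$

Taking $v=me_a$ shows that $\tilde Q_{aa}\le4R$ for every $a$.

Now take $v=z/p$ with $z$ as in Lemma 3.1(a), and let $\tau:=m/\sqrt k\le1$. By (10),

$$\mathbb E(t-1)^2\le\sum_i\mathbb E(N_i/p-1)^2\le\tau^2.$$

Since $k\ge4$, we obtain

$$\langle\tilde Q,X\rangle\ge-\frac{4Rp^2}{\lambda}\mathbb E[t(t-1)]-\frac{4Rk}{\lambda}\ge-\frac{4Rk}{k-1}(\tau+2\tau^2)\ge-16\tau R.$$

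*Lower estimate.* Suppose first that $k=(\ell m)^2$ for a positive integer $\ell$. Choose a block $c$ uniformly and set

$$N:=pe+\ell(me_c-e).\tag{12}$$

This vector is nonnegative and integral, and it satisfies (10).

For $m\ge3$, index every block by the vector space $\Gamma$ over $\mathbb F_2$ that has one basis vector $g_{ij}$ for each unordered pair of blocks. Let

$$f(x):=-\sum_{i<j}\sum_{a\in\Gamma}x^i_a\,x^j_{a+g_{ij}}.$$

The extreme values of $f$ occur at vertices of $\mathcal P$. A vertex assigns a label $a_i$ to each block, and $-f$ counts the pairs with $a_i+a_j=g_{ij}$. These pairs form a forest, because a cycle would give a linear dependence among the $g_{ij}$. Hence $-(m-1)\le f\le0$.

Given $c$, choose $a_c$ uniformly and put $a_j:=a_c+g_{cj}$ for $j\ne c$. The resulting vertex $x$ is optimal, and each of its labels is uniform given $N$. Lemma 3.1(b) yields

$$\mu_l^r\le-\frac{N_c(k-N_c)}{\lambda}=-(m-1)\Big(1+\frac{m-2}{\sqrt k+1}\Big).$$

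The relative error is therefore at least $(m-2)/(\sqrt k+1)$.

For $m=2$, take $f(x,y):=\|x\|^2+\|y\|^2+4x^Ty$ on $\Delta_3\times\Delta_3$. Then $\bar\mu=6$, and we claim that $\mu^*=3/2$. The form has negative curvature along $(e_a-e_b,e_b-e_a)$, so at a minimizer the supports of $x$ and $y$ share at most one index. Up to symmetry, two cases remain.

- If $x=e_1$, then $f\ge1+(1-y_1)^2/2+4y_1\ge3/2$.
- If $x=(1-s,s,0)$ and $y=(0,t,1-t)$, then $f=3/2+2(s+t-1/2)^2$.

This proves the claim. Now choose $a\in\{1,2,3\}$ uniformly and independently of $c$. Assign $(e-e_a)/2$ to block $c$ and $e_a$ to the other block. In (12), $N_i(N_i-1)/\lambda$ equals $1+2/\sqrt k$ for $i=c$ and $1-2/\sqrt k$ otherwise. Lemma 3.1(b) gives $\mu_l^r\le3/2-1/\sqrt k$, so the relative error is at least $2/(9\sqrt k)$.

For arbitrary $k\ge m^2$, choose $\ell$ with $\sqrt k\le\ell m\le2\sqrt k$ and use (3). The relative error is at least $m/(7\sqrt k)$ for $m\ge3$, and at least $m/(18\sqrt k)$ for $m=2$. $\square$

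After scaling, the example for $m=2$ is a standard quadratic program with the single additional constraint $e^Tx=e^Ty$.

## 4 Box-Constrained Quadratic Optimization

We now minimize

$$f(w)=\sum_{i,j=0}^nA_{ij}w_iw_j,\qquad w_0=1,$$

over $[-1,1]^n$ or over $\{-1,1\}^n$, where $A$ is symmetric. Burer's formulation uses the constant $x^0=1$ and the pairs

$$x^i=\Big(\frac{1+w_i}2,\frac{1-w_i}2\Big),\qquad i=1,\dots,n.$$

Each pair consists of a variable in $[0,1]$ and its slack. This is the setting of Section 3 with $m=n+1$ blocks, numbered from $0$.

Let $U$ be the linear map that keeps $x^0$ and takes the difference in each pair. Then $w=Ux$, and the objective of (1) is $\langle A,W\rangle$ with $W:=UXU^T$.

For the box we use (8). For the binary problem we use

$$\mathcal L_{01}:=\{X\in\mathcal L:\text{every }X^{ii}\text{ is diagonal}\}.$$

A quadratic that vanishes on $\{-1,1\}^n$ is a combination of the polynomials $1-w_i^2$. Hence $\mathcal L_{01}$ is the affine hull of the matrices $xx^T$ with $x$ binary. Both formulations imply the corresponding equations (6), so our lower estimates on the error also hold for Burer's original formulation.

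We call $A$ a *maximum cut instance* if its diagonal and its row $0$ vanish. The cut defined by a sign vector $w$ then has weight $(e^TAe-f(w))/4$. For such instances, define

$$\Phi(\nu):=\min_{\sigma\in\{-1,1\}^n}\sum_{i,j=1}^nA_{ij}\sigma_i\sigma_j\nu_i\nu_j.$$

Averaging over $\sigma$ shows that $\Phi\le0$.

**Lemma 4.1** *For a maximum cut instance, both $\mathcal L$ and $\mathcal L_{01}$ give*

$$\mu_l^r=\lambda^{-1}\min\{\mathbb E\,\Phi(N):N\text{ admissible}\}.\tag{13}$$

**Proof.** In Lemma 3.1(a), put $u:=Uz$. Then $|u_i|\le N_i$ and

$$W=\lambda^{-1}\mathbb E[uu^T-\operatorname{Diag}(N)].\tag{14}$$

Since $u^TAu$ is affine in each coordinate, it is at least $\Phi(N)$. This proves one inequality.

Conversely, take a minimizing $\sigma$ for each value of $N$, and multiply it by an independent uniform sign. The corresponding vertex $x$ has constant conditional mean given $N$. The matrix (11) then lies in $\mathcal L_{01}$ and has objective value $\lambda^{-1}\mathbb E\Phi(N)$. $\square$

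Let $\varepsilon(n,r)$ and $\varepsilon_{01}(n,r)$ be the suprema of the relative error for the box and binary problems, taken over objectives that are nonconstant on the feasible set.

We will use Grothendieck's inequality, whose constant is less than $2$ [13]. For vectors $a_i,b_j$ in a real Hilbert space, it gives

$$\Big|\sum_{i,j}A_{ij}\langle a_i,b_j\rangle\Big|\le2\max_i\|a_i\|\,\max_j\|b_j\|\max_{\xi,\eta\in\{-1,1\}^m}|\xi^TA\eta|.\tag{15}$$

**Theorem 4.1** *For all $n\ge3$ and $r\ge0$, with $\rho$ as in (5),*

$$\frac{1}{128}\,\rho(n,r+2)\le\varepsilon_{01}(n,r)\le\varepsilon(n,r)\le28\,\rho(n,r+2).$$

**Proof.** On $\mathcal L_{01}$ we have $W_{ii}=1$. In the binary problem we may therefore move all diagonal entries of $A$ into $A_{00}$. The resulting objective has the same extreme values on the box as on its vertices. Since $\mathcal L_{01}\subseteq\mathcal L$, the middle inequality follows.

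*Upper estimate.* Assume that $\mu^*=0$ and $\bar\mu=R$. For sign vectors with $\xi_0=\eta_0=1$,

$$\xi^TA\eta=2f\Big(\frac{\xi+\eta}2\Big)-\frac{f(\xi)+f(\eta)}2\in[-R,2R].$$

The last maximum in (15) is thus at most $2R$. Also, $\operatorname{trace}(A)\le R$, because the trace is the average of $f$ over the vertices.

Let $X$ be feasible at level $r$. Its blocks are nonnegative and sum to one, so $|W_{ij}|\le1$. Applying (15) to $W_{ij}=\langle e_i,We_j\rangle$ gives

$$\langle A,W\rangle\ge-4R\sqrt{n+1}.\tag{16}$$

Next use (14), which holds for every objective. Put $w_i:=u_i/N_i$, with $w_i:=1$ if $N_i=0$. Then $w_0=1$ and $w$ lies in the box. Write $u/p=w+g$, where $g_i=(N_i/p-1)w_i$. By (10), $\mathbb Eg_i^2\le\tau^2$ for $\tau:=\sqrt{n/k}$. We have

$$\langle A,W\rangle=\frac k{k-1}\Big(\mathbb Ef(w)+\sum_{i,j}A_{ij}\mathbb E[g_i(2w_j+g_j)]-\frac mk\operatorname{trace}(A)\Big).$$

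Applying (15) to square integrable random variables yields

$$\langle A,W\rangle\ge-2R\big(4\tau(2+\tau)+2\tau^2\big)\ge-28R\max\{\tau,\tau^2\}.$$

Together with (16), this proves the upper estimate.

*Lower estimate at high levels.* Let $A$ be the adjacency matrix of the triangle on $\{1,2,3\}$. Then $\mu^*=-2$ and $\bar\mu=6$. Choosing $\sigma_2=1$, $\sigma_3=-1$, and the better value of $\sigma_1$ gives

$$\Phi(N)\le-2N_2N_3-2N_1|N_2-N_3|.$$

Let $N$ count $k$ independent uniform indices. Then $\mathbb E[N_1|N_2-N_3|]=p\,\mathbb E|S|$, where $S$ is a sum of $k-1$ independent variables that take each of the values $\pm1$ with probability $1/m$ and vanish otherwise.

Put $V:=\mathbb ES^2=2(k-1)/m$. Since $\mathbb ES^4\le V+3V^2$, Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac V{\sqrt{1+3V}}.\tag{17}$$

As $p/\lambda=2/V$, formula (13) shows that $\mu^*-\mu_l^r\ge4/\sqrt{1+3V}$. Hence

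$$\varepsilon_{01}(n,r)\ge\frac1{2\sqrt7}\min\{1,\sqrt{n/k}\}.\tag{18}$$

Since $48\sqrt7<128$, this proves the lower estimate whenever $\rho(n,k)\le24$.

*Lower estimate at low levels.* Let $K$ and $q$ be powers of two with $2\le q\le K/2$, $Kq\le n$, and $k\le K$. We claim that

$$\varepsilon_{01}(n,r)\ge(q-2)/4.\tag{19}$$

By (3), it suffices to treat $k=K$.

Identify $\Omega:=\mathbb F_K\times\mathbb F_q$ with a subset of $\{1,\dots,n\}$. Choose an additive surjection $\phi:\mathbb F_K\to\mathbb F_q$ and an additive character $\psi:\mathbb F_K\to\{-1,1\}$ that is nontrivial on $\ker\phi$. For $(\alpha,\beta)\in\Omega$, define $u^{\alpha,\beta}\in\mathbb R^\Omega$ by

$$u^{\alpha,\beta}_{(a,b)}:=\begin{cases}\psi(\alpha a)&\text{if }b=\phi(\alpha a)+\beta,\\0&\text{otherwise.}\end{cases}$$

These vectors have squared norm $K$ and are mutually orthogonal. Indeed, two distinct vectors with the same $\alpha$ have disjoint supports. For different values of $\alpha$, the inner product is the sum of $\psi$ over a coset of $\ker\phi$, which is zero.

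Fix $Z\subseteq\mathbb F_K$ with $|Z|=K/2$. On $\Omega\times\Omega$, set

$$A:=I-\frac2K\sum_{\alpha\in Z}\sum_{\beta\in\mathbb F_q}u^{\alpha,\beta}(u^{\alpha,\beta})^T,$$

and extend $A$ by zeros. For each $\alpha$, the supports partition $\Omega$, so $A$ has zero diagonal. On $\mathbb R^\Omega$, the matrix $A$ is an orthogonal reflection. Therefore

$$|f|\le Kq\ \text{ on the box},\qquad(u^{\alpha,\beta})^TAu^{\alpha,\beta}=-K\ \text{ for }\alpha\in Z.\tag{20}$$

Draw $K$ points of $\Omega$ in one of two ways.

- With probability $1-1/K$, choose $(\alpha,\beta)$ uniformly and list the support of $u^{\alpha,\beta}$ in uniformly random order.
- With probability $1/K$, use one uniform first coordinate for all the points, and choose their second coordinates independently and uniformly.

In the first case, any two draws are uniform over the pairs with distinct first coordinates, since $\phi(\alpha(a+a'))$ is uniform for $a\ne a'$ and is independent of $\beta$. In the second case, they are uniform over the remaining pairs, which form a fraction $1/K$ of all pairs. The draws are thus pairwise independent and uniform on $\Omega$.

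Independently keep each draw with probability $\theta:=Kq/m$, and otherwise replace it by a uniform index outside $\Omega$. The draws are now pairwise independent and uniform on all $m$ indices, so their counts $N$ are admissible.

With probability $(K-1)/(2K)$, we are in the first case with $\alpha\in Z$. Choose $\sigma$ to agree with $u^{\alpha,\beta}$ on its support. Each pair of draws is kept with probability $\theta^2$, so by (20) the conditional expectation of $\Phi(N)$ is at most $-\theta^2K$. Since $\Phi\le0$ always, (13) gives

$$\mu_l^r\le-\frac{m^2}{K(K-1)}\cdot\frac{K-1}{2K}\cdot\theta^2K=-\frac{Kq^2}2.$$

Together with (20), this proves (19).

Finally, suppose that $\rho:=\rho(n,k)>24$, so that $\rho=\min\{\sqrt n,n/k\}$. Let $K$ be the smallest power of two that is at least $\max\{k,\sqrt{2n}\}$. Then $n/K>\rho/3$. The largest power of two $q\le n/K$ satisfies $4<\rho/6<q\le K/2$. By (19), $\varepsilon_{01}(n,r)\ge q/8\ge\rho/48$. $\square$

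We obtain the following counterpart of (4).

**Corollary 4.1** *Let $n\ge3$ and $r\ge n-1$. For both problems, the worst-case value of $(\mu_u^r-\mu_l^r)/(\bar\mu-\mu^*)$ lies between $\frac1{128}\sqrt{n/(r+2)}$ and $30\sqrt{n/(r+2)}$.*

**Proof.** Put $j:=\lfloor k/m\rfloor\ge1$. If $x\in\mathcal P$ and $jx$ is integral, then $xx^T\in(\mathcal O^r)^*$. In the binary problem, this gives $\mu_u^r=\mu^*$.

For the box, round a minimizer to a random vertex, independently in each coordinate and preserving the mean. The expected increase in $f$ is at most $\bar\mu-\mu^*$. Averaging $j$ independent roundings divides this increase by $j$, as in [7]. Since $1/j\le1/\sqrt j\le2\sqrt{n/k}$, Theorem 4.1 completes the proof. $\square$

### 4.1 Relations to Earlier Bounds

Level $0$ of (8) is the McCormick relaxation of the box. Boland et al. [2] proved that the worst-case ratio of its gap to the convex hull gap for bilinear functions is of order $\sqrt n$. Theorem 4.1 shows that an error of this order persists through level $\sqrt n$.

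Rudelson and Vershynin [15] bounded the cut norm of an independently sampled submatrix. After normalization, their estimate also contains the factor $\sqrt{n/k}$. Formula (13) allows samples that are only pairwise independent, and we use this freedom to obtain the larger error $n/k$. The supports in that construction come from a universal family of hash functions [6].

Powers and Reznick [14] combined a squared penalty with Pólya's theorem to certify positivity on polytopes. Theorem 2.1 can be viewed as a quantitative primal version of that idea. De Klerk and Laurent [7] proved an $O(1/r)$ rate for Handelman's hierarchy on the box. That hierarchy imposes the slack equations on moments of every available degree, whereas (1) imposes them only on second moments. Our results show that this difference changes the exponent.

Size lower bounds for general relaxations, such as [12], answer a different question. Every binary problem has an exact linear formulation of size $2^n$, so those bounds cannot give a rate for fixed $n$ and growing $r$.

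### 4.2 The Maximum Cut Problem

Formula (13) also determines the rate for each individual instance. For a sign vector $\sigma$, define $h(\sigma)\in\mathbb R^m$ by $h_0(\sigma):=0$ and $h_i(\sigma):=\sigma_i\sum_{j=1}^nA_{ij}\sigma_j$ for $i\ge1$. Let

$$H:=\{h(\sigma):f(\sigma)=\mu^*\},\qquad\kappa:=\max\operatorname{trace}\big(\operatorname{Cov}(h)^{1/2}\big),$$

where the maximum is over all distributions of $h$ on $H$. Note that $\kappa>0$ if and only if $|H|\ge2$.

**Theorem 4.2** *Fix a maximum cut instance with $n\ge3$, formulated with $\mathcal L$ or $\mathcal L_{01}$. As $r\to\infty$,*

$$\mu^*-\mu_l^r=2\kappa\sqrt{\frac{n+1}{r+2}}+O(1/r).\tag{21}$$

*If some $\sigma$ satisfies $A_{ij}\sigma_i\sigma_j\le0$ for all $i,j$, then $\mu_l^0=\mu^*$. Otherwise, the error is $\Theta(1/r)$ if $|H|=1$ and $\Theta(r^{-1/2})$ if $|H|\ge2$.*

**Proof.** Put $\Psi(g):=\min_{h\in H}h^Tg$. The term indexed by $\sigma$ in $\Phi(e+g)$ is $f(\sigma)+2h(\sigma)^Tg+O(\|g\|^2)$. For small $g$, only optimal sign vectors can attain the minimum. Hence

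$$\Phi(e+g)=\mu^*+2\Psi(g)+O(\|g\|^2).$$

This estimate extends to all $g$, since every term grows at most quadratically.

Write $N=pe+\sqrt p\,\zeta$, where $\zeta\in e^\perp$. Admissibility means that $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^T=\Pi$, the orthogonal projector onto $e^\perp$. By (13),

$$\mu_l^r=\mu^*+\frac2{\sqrt p}\min\mathbb E\Psi(\zeta)+O(1/k),\tag{22}$$

where the minimum is over admissible $N$.

Since $e^Th=\mu^*$ on $H$, any random $h\in H$ has covariance $\sum_ls_l^2b_lb_l^T$, where $s_l\ge0$ and the $b_l$ form an orthonormal basis of $e^\perp$. Let $h$ attain $\Psi(\zeta)$. The Cauchy–Schwarz inequality gives

$$\mathbb E\Psi(\zeta)=\sum_l\mathbb E\big[(b_l^T(h-\mathbb Eh))(b_l^T\zeta)\big]\ge-\sum_ls_l\ge-\kappa.$$

Conversely, let $h$ have a distribution that attains $\kappa$. Define $\zeta=\sum_l\zeta_lb_l$, where $\zeta_l:=-b_l^T(h-\mathbb Eh)/s_l$ if $s_l>0$, and $\zeta_l$ is an independent uniform sign otherwise. This vector has finite support and the required moments, and $\mathbb E\Psi(\zeta)\le\mathbb E[h^T\zeta]=-\kappa$.

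It remains to make $N$ integral while keeping its moments exact. Let $\mathcal M(\eta):=(\eta,\eta\eta^T)$ for $\eta\in e^\perp$. The point $(0,\Pi)$ is the mean of $\mathcal M$ under the standard Gaussian measure on $e^\perp$. A nonzero nonnegative quadratic polynomial has positive Gaussian mean, so this point lies in the relative interior of $\operatorname{conv}\mathcal M(e^\perp)$. Hence finitely many points $\mathcal M(\eta_a)$ contain a relative neighborhood of $(0,\Pi)$ in their convex hull.

For large $k$, move each $\eta_a$ and each value of $\zeta$ by $O(k^{-1/2})$ within $e^\perp$, so that the corresponding vectors $N$ belong to $\mathbb N^m$. The moments of $\zeta$ change by $O(k^{-1/2})$. The convex hull of the new points $\mathcal M(\eta_a)$ still contains a fixed relative neighborhood of $(0,\Pi)$. We can therefore restore the moments by mixing in a distribution on the $\eta_a$ with weight $O(k^{-1/2})$. These steps change $\mathbb E\Psi(\zeta)$ by $O(k^{-1/2})$, and (21) follows from (22).

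If some $\sigma$ makes every $A_{ij}\sigma_i\sigma_j$ nonpositive, it attains $\Phi(N)$ for all $N$. Then (9) and (13) give $\mu_l^0=\mu^*$.

Otherwise, fix an optimal $\sigma$ and a pair with $A_{ij}\sigma_i\sigma_j>0$. Let $k$ be a multiple of $2m$. With probability $\theta:=2(m-1)/(k(m-2))$, set $N:=\frac k2(e_a+e_b)$ for a uniformly chosen pair of distinct indices. Otherwise set $N:=pe$. This distribution is invariant under permutations, and its covariance has trace $p(m-1)$, so it satisfies (10).

Using $\sigma$ for every value of $N$ gives objective value $\mu^*$. When $\{a,b\}=\{i,j\}$, flipping $\sigma_i$ saves $|A_{ij}|k^2$. Thus

$$\mu^*-\mu_l^r\ge\frac{\theta\,|A_{ij}|k^2}{\lambda\binom m2}\ge\frac{4|A_{ij}|}k.$$

By (3), the error is $\Omega(1/r)$ along all levels. Together with (21), this proves the remaining assertions. $\square$

For an unweighted graph, the hierarchy is therefore exact at some level if and only if the graph is bipartite. The rate is $r^{-1/2}$ precisely when some vertex meets different numbers of cut edges in two maximum cuts.

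For the complete graph of odd order $n$, the optimal vectors may be normalized by $\sum_i\sigma_i=1$, and then $h_i=\sigma_i-1$. The covariance has rank at most $n-1$ and trace at most $n-1/n$. The uniform distribution attains both values with equal nonzero eigenvalues, so $\kappa=(n-1)\sqrt{(n+1)/n}$. Level $r$ thus overestimates the maximum cut by

$$\frac{n^2-1}{2\sqrt{n(r+2)}}+O(1/r).$$

### 4.3 Other Descriptions of the Box

One might try to recover the rate $1/r$ by rescaling the variables, adding slacks for redundant inequalities, or imposing a semidefinite constraint. Every affine function that is nonnegative on the box is a nonnegative combination of the entries of $x$. The first two changes therefore replace $x$ by $Gx$ for a nonnegative matrix $G$. The next result shows that the slower rate survives all these changes, even when they are made simultaneously.

**Theorem 4.3** *Let $n=3$, and let $A$ be the adjacency matrix of the triangle. For every $r\ge0$, there is a positive semidefinite $X\in\mathcal L_{01}$ with objective value $\mu^*-1/\sqrt{3(r+2)}$ such that $GXG^T\in(\mathcal I^r)^*$ for every entrywise nonnegative matrix $G$ with seven columns.*

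**Proof.** Put $\gamma:=1/(4\sqrt{3k})$. We first show that, in any dimension,

$$vv^T+\gamma(v\xi^T+\xi v^T)\in(\mathcal I^r)^*\qquad\text{whenever }|\xi|\le v\text{ entrywise}.\tag{23}$$

We may assume that $e^Tv=1$. Put $\alpha:=e^T\xi$ and $\eta:=(\xi-\alpha v)/2$. Then $|\alpha|\le1$, $|\eta|\le v$, and $e^T\eta=0$. The matrix in (23) is a positive multiple of

$$vv^T+\gamma'(v\eta^T+\eta v^T),\qquad 0<\gamma':=\frac{2\gamma}{1+2\alpha\gamma}\le\frac1{\sqrt{3k}}.\tag{24}$$

Take $k$ independent uniform signs with sum $S$, and reverse all of them if $S<0$. The resulting signs $s_l$ satisfy $\mathbb E[s_ls_{l'}]=0$ for $l\ne l'$. Their common mean is $\bar s=\mathbb E|S|/k\ge1/\sqrt{3k}$, by Hölder's inequality as in (17).

Given the signs, draw $k$ indices independently, the $l$th with distribution $v+s_l(\gamma'/\bar s)\eta$. If $z$ counts these indices, then $\mathbb E[zz^T-\operatorname{Diag}(z)]$ is $k(k-1)$ times the matrix in (24). This proves (23).

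Now choose one of the six nonconstant sign vectors $\sigma$ uniformly, and let $x$ be the corresponding vertex. Let $c$ be the index whose sign differs from the other two. Set $g_0:=0$, $g_c:=1$, and $g_i:=-1/2$ for the two remaining indices. With $\xi^i:=g_ix^i$, define

$$X:=\mathbb E[xx^T+\gamma(x\xi^T+\xi x^T)].$$

Since $\mathbb Eg=0$ and $\mathbb E[x\mid c]$ is constant, $e^TX^{ij}=\mathbb E(x^j)^T$ for all $i,j$. The diagonal blocks are diagonal, so $X\in\mathcal L_{01}$. For $G\ge0$ we have $|G\xi|\le Gx$, and (23) gives $GXG^T\in(\mathcal I^r)^*$.

Finally, $W$ has unit diagonal, $W_{0i}=0$ for $i\ge1$, and $W_{ij}=-(1+2\gamma)/3$ for $1\le i<j\le3$. The objective value is therefore $-2-4\gamma$. Since $\gamma\le1/4$, the matrix $W$ is positive semidefinite. So is $X$, because its columns lie in $L$ and $U$ maps $L$ bijectively onto $\mathbb R^4$. $\square$

## 5 Concluding Remarks

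We have shown that the rate $1/r$ for standard quadratic optimization becomes $r^{-1/2}$ in the worst case for bounded mixed binary quadratic programs. In the formulations studied here, guaranteeing a small relative error $\epsilon$ takes a level of order $n/\epsilon^2$ on a box and of order $m^2/\epsilon^2$ on a product of $m\ge2$ simplices. On a single simplex, a level of order $1/\epsilon$ suffices. Generating only some of the inequalities of a given level, as suggested in [18], may reduce the cost of computing $\mu_l^r$, but it leaves these requirements unchanged.

Our lower bounds do not cover formulations with additional degrees of freedom, such as the vertex formulation. We have also not optimized the constants in Theorems 3.1 and 4.1, or determined the worst-case error on products of simplices below level $m^2$.
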